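# Noisy Clifford Networks: When Infinite Protection Without Correction Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Clifford circuit that receives fresh qubits, but never measures or corrects, can carry a qubit through infinitely many rounds of noise. Yadavalli and Marvian showed this for certain trees. We determine when it is possible for Clifford circuits of arbitrary shape. Ancillas are prepared perfectly in $|0\rangle$ and the final decoder is noiseless. After each layer, every qubit passes through a Pauli channel whose largest Bloch contraction factor is $\lambda\in(0,1)$.

We prove that some circuit with $O(n_t)$ qubits at depth $t$ carries entanglement to infinite depth if and only if $\sum_t\lambda^{-2t}/n_t$ converges and perfectly encoded stabilizer codes can correct the noise. For classical information, the first condition alone is necessary and sufficient. Below the code threshold, bits and qubits therefore have the same critical growth rate $\lambda^{-2}$. In that regime, the longest time for which $n$ qubits can hold $k$ logical qubits, at fixed error per qubit, is $\ln(n/k)/\ln\lambda^{-2}$ up to an additive constant. The gate size needed depends only on the noise and the target error.

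The bound on growth rests on a quantum Mrs. Gerber's lemma, which gives the minimum output entropy of $n$ copies of any unital qubit channel at each input entropy. For independent bit and phase flips, the convergence condition remains necessary with arbitrary ancilla states and, on average, with Haar-random gates.

## I. Introduction

The usual defense against noise in a quantum circuit is to diagnose errors and undo them while the circuit runs. How much protection remains when this step is left out is a basic question, both for fault tolerance and for noisy many-body dynamics.

The classical model for this question is broadcasting on a tree. A bit is copied repeatedly, and each copy is flipped with probability $p$ at each step. If the number of copies grows by a factor $g$ per step, the bit remains detectable forever when $p$ is below the Kesten–Stigum threshold

$$p_{\rm th}=\frac12\Big(1-\frac1{\sqrt g}\Big),\tag{1}$$

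and it is lost above this threshold [2, 3]. The critical case is decided by whether an associated electrical resistance is finite [3, 4].

Yadavalli and Marvian [1] introduced a quantum version in which Clifford encoders replace copying. They proved that entanglement can reach infinite depth with no intermediate correction. Their quantum trees look more fragile than classical ones. For example, they found a noise window in which CSS trees with standard encoders can transmit bits but cannot transmit entanglement. The threshold of their binary Bell tree under independent bit and phase flips was later estimated at about $0.66\%$ [5], whereas Eq. (1) gives $14.6\%$ for $g=2$. Their list of future directions includes exact thresholds, Haar-random encoders, and networks other than trees.

In this paper we characterize infinite protection over all Clifford networks, for Pauli noise that contracts every Bloch direction. There are two obstructions. The network may grow too slowly to protect even a classical bit, or the noise may be too strong for every stabilizer code, even with a perfect encoder. When neither is present, a qubit can be protected forever with any desired fidelity below one, at the cost of a constant factor in the number of qubits.

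As an example, take independent bit and phase flips of probability $p$, and allow $O(g^t)$ qubits at depth $t$, where $1<g\le1.64$. Then the best Clifford network transmits entanglement forever exactly when $p<p_{\rm th}$. The classical formula (1) is thus also an exact quantum threshold.

### Where the cost of protection comes from

In a Clifford circuit, an error need not be undone as long as its syndrome is remembered. This is the familiar Pauli frame [6]. Usually the syndromes are kept in a noiseless classical memory. Here they must be kept in noisy qubits, so we give each syndrome bit its own broadcasting tree. The quantum part of the network can then grow very slowly, and the classical records set the growth rate.

For the converse, we use the fact that Pauli noise can be moved to the output of a Clifford circuit. There it adds entropy. A sharp entropy inequality shows that no arrangement of gates loses information more slowly than the broadcasting tree, up to a constant factor.

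### Comparison with earlier work

With non-Clifford gates and fresh ancillas, polylogarithmic overhead suffices at low noise [7]. Classically, majority gates allow broadcasting on networks of logarithmic width [8]. For Clifford circuits of width $n$ with resets and depolarizing noise, Nelson, Rajakumar and Gullans [9] proved that memory is lost after $O(\log^2n)$ layers. We reduce this to $O(\log n)$ in their model, which allows arbitrary reset states. For resets to $|0\rangle$ and noise below the code threshold, we find the optimal lifetime up to an additive constant.

Our entropy inequality extends Mrs. Gerber's lemma of Wyner and Ziv [10]. For pure inputs it reduces to King's additivity theorem [11] applied to tensor powers, and its proof uses King's decomposition of unital qubit channels. Linear entropy contraction was known for unital qubit semigroups [12], and a nonlinear logarithmic Sobolev inequality was known for depolarizing noise [13]. Hirche and Reeb [14] studied the related problem of combining bits with quantum side information. We are not aware of an earlier proof of the sharp inequality for general inputs.

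### Overview of Results

- In Sec. II we define the model and state the characterization (Theorem 1).
- In Sec. III we bound the information that survives a network in terms of its widths (Propositions 1 and 2). We also prove the quantum Mrs. Gerber's lemma (Proposition 3).
- In Sec. IV we show that entanglement decays exponentially above the code threshold, whatever the widths (Proposition 4).
- In Sec. V we construct networks that match these bounds up to a constant factor in width (Proposition 5).
- In Sec. VI we deduce Theorem 1 and compute exact thresholds in two examples.

## II. The setup: Noisy Quantum Networks

### A. General Case

A network of depth $T$ is a channel

$$\mathcal E_T=\mathcal N^{\otimes n_T}\circ\mathcal L_T\circ\cdots\circ\mathcal N^{\otimes n_1}\circ\mathcal L_1 .\tag{2}$$

Here $\mathcal N$ is a single-qubit noise channel, and the layer $\mathcal L_t$ maps $n_{t-1}$ qubits to $n_t$ qubits. We call $n_t$ the *width* at depth $t$. As in [1], the decoder is a noiseless channel acting on the whole output.

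Consider an infinite network with one input qubit. It *transmits classical information* if there are two input states whose outputs stay a positive trace distance apart as $T\to\infty$. It *transmits entanglement* if the Choi state $({\rm id}\otimes\mathcal E_T)(\Phi)$ stays a positive trace distance from the separable states, where $\Phi$ is a Bell state.

A network *stores $k$ qubits with error $\epsilon$* if, when each of its $k$ inputs is half of a Bell pair, some decoder returns each pair with fidelity at least $1-\epsilon$.

Entropies are in bits, $h$ is the binary entropy, and trace distance is half the trace norm. We write $\chi(\mathcal E)$ for the largest Holevo information of the output over all input ensembles.

### B. Clifford Networks with Pauli Noise

In a *Clifford network*, each layer appends qubits in state $|0\rangle$, applies a Clifford unitary, and may discard qubits. The network has *gate size* $b$ if each unitary is a tensor product of gates on at most $b$ qubits. The stabilizer trees of [1] are examples with $n_t=b^t$.

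The noise is a Pauli channel $\mathcal N(\rho)=\sum_Pp_PP\rho P$. It satisfies $\mathcal N(\sigma_w)=\lambda_w\sigma_w$ for $w=x,y,z$. We define

$$\lambda=\max_w|\lambda_w|,\qquad R_T=\sum_{t=1}^T\frac{\lambda^{-2t}}{n_t},\tag{3}$$

and call $R_T$ the *resistance* of the widths. Unless stated otherwise, $0<\lambda<1$. This excludes pure dephasing, under which a classical bit can be stored for free.

Let $\epsilon_{\rm stab}$ be the infimum, over all $n$ and all stabilizer encodings of one qubit into $n$ qubits, of the failure probability of maximum-likelihood decoding after $\mathcal N^{\otimes n}$. We call $\mathcal N$ *correctable* if $\epsilon_{\rm stab}=0$. By the hashing bound, this holds whenever the Shannon entropy of $(p_I,p_X,p_Y,p_Z)$ is below one [15].

**Theorem 1.** *Let $\mathcal N$ be a Pauli channel with $0<\lambda<1$, and let $n_1,n_2,\dots$ be positive integers.*

*(a) Some Clifford network with widths $O(n_t)$ transmits classical information if and only if $R_\infty<\infty$.*

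*(b) Some Clifford network with widths $O(n_t)$ transmits entanglement if and only if $R_\infty<\infty$ and $\mathcal N$ is correctable.*

*(c) Let $\mathcal N$ be correctable, and let $0<\epsilon<1/2$ and $1\le k\le n$. The greatest depth at which a Clifford network with all widths at most $n$ can store $k$ qubits with error $\epsilon$ is*

$$\frac{\ln(n/k)}{\ln\lambda^{-2}}+O(1),\tag{4}$$

*where the $O(1)$ term is bounded in terms of $\mathcal N$ and $\epsilon$ only.*

The upper bounds allow gates of any size and arbitrary discarding. The matching networks have bounded gate size and discard nothing.

## III. The growth threshold for decay of information

We state the bounds in Secs. III A–C and prove them in Secs. III D and III E. They involve the capacity of a binary symmetric channel with bias $m$,

$$c(m)=1-h\Big(\frac{1-m}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)} .\tag{5}$$

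Since $c(1)=1$, the series gives $m^2/(2\ln2)\le c(m)\le m^2$ for $|m|\le1$.

### A. Clifford Networks

**Proposition 1.** *Every Clifford network with Pauli noise satisfies*

$$\chi(\mathcal E_T)\le\frac{9}{(1-\lambda^2)R_T}.\tag{6}$$

*If all widths are at most $n$, then also*

$$\chi(\mathcal E_T)\le n\,c(\lambda^T)\le n\lambda^{2T}.\tag{7}$$

Both bounds hold for the classical capacity too, because $N$ parallel copies form a Clifford network with widths $Nn_t$.

The first inequality in Eq. (7) is attained by $n$ idle qubits prepared along the least noisy axis. Hence, for every $n$ and $T$, no Clifford network of width $n$ has a larger classical capacity than the network that does nothing, however many fresh ancillas it consumes.

The bounds also control distinguishability. Two outputs at trace distance $\delta$ can be told apart with error probability $(1-\delta)/2$. By Fano's inequality, their Holevo information at equal priors is at least

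$$c(\delta)\ge\frac{\delta^2}{2\ln2}.\tag{8}$$

### B. Arbitrary Ancilla States and Haar-random Gates

**Proposition 2.** *Suppose each layer appends ancillas in an arbitrary fixed state, applies a sequence of gates, and discards some qubits. Each gate is either a fixed Clifford unitary or an independent Haar-random unitary on a fixed set of qubits. Suppose $\mathcal N=\mathcal N_x\circ\mathcal N_z\circ\mathcal N'$, where $\mathcal N'$ is a Pauli channel and $\mathcal N_x,\mathcal N_z$ are bit and phase flips with probabilities $p_x,p_z$. Assume that $\mu=\max\{|1-2p_x|,|1-2p_z|\}$ lies in $(0,1)$.*

*Then, for every fixed input ensemble, the expected Holevo information of the output is at most*

$$\min\Big\{n_T\,\mu^{2T},\ \ \frac{18}{(1-\mu^2)\sum_{t\le T}\mu^{-2t}/n_t}\Big\}.\tag{9}$$

For independent bit and phase flips, the main noise model of [1], we have $\mu=\lambda$. The condition $R_\infty<\infty$ is then necessary in this larger class as well.

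Depolarizing noise with all $\lambda_w=\lambda$ is a product of $X$, $Y$ and $Z$ flips, each with bias $\sqrt\lambda$. Equations (8) and (9) then bound the output trace distance by $\sqrt{2\ln2\cdot n_T\lambda^T}$. This gives the improvement of [9] mentioned in the introduction.

### C. A Quantum Mrs. Gerber's Lemma

For an $n$-qubit state, let $\Delta(\rho)=n-S(\rho)$. Define $\phi=\phi_\lambda$ on $[0,1]$ by

$$\phi(c(m))=c(\lambda m),\qquad 0\le m\le1 .\tag{10}$$

This function is nondecreasing, vanishes at zero, and is concave [10].

**Proposition 3.** *Let $\mathcal N$ be any unital qubit channel, and let $\lambda\in[0,1]$ be the operator norm of its action on Bloch vectors. Every $n$-qubit state satisfies*

$$\Delta\big(\mathcal N^{\otimes n}(\rho)\big)\le n\,\phi\big(\Delta(\rho)/n\big).\tag{11}$$

Equality holds for $n$ identical qubits polarized along a least noisy axis. Thus, at every input entropy, a product state minimizes the output entropy.

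### D. Proof of Proposition 3

We first treat a single classical bit with quantum side information.

**Lemma 1.** *Let $X$ be a uniform bit correlated with a quantum system $B$. Let $X'$ be obtained by flipping $X$ with probability $(1-s)/2$, independently of $XB$, where $|s|\le\lambda$. Then $I(X':B)\le\phi(I(X:B))$.*

*Proof.* Write the two conditional states of $B$ as $\pi\pm K$, and let $A_+$ denote the positive part of $A$. The function $F(t)={\rm Tr}(K-t\pi)_+$ is convex. It equals $-t$ for $t\le-1$ and $0$ for $t\ge1$. Its second derivative is therefore the law of a random variable $M\in[-1,1]$ with mean zero, and $F(t)=\mathbb E(M-t)_+$. Scaling and the identity $A_+=A+(-A)_+$ give

$${\rm Tr}(\alpha\pi+\beta K)_+=\mathbb E(\alpha+\beta M)_+\qquad\text{for all real }\alpha,\beta.\tag{12}$$

Frenkel's formula [16], in the form given in [17], states that any two density operators satisfy

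$$D(\rho\|\sigma)=\frac1{\ln2}\int_1^\infty\Big[\frac{{\rm Tr}(\rho-\gamma\sigma)_+}{\gamma}+\frac{{\rm Tr}(\sigma-\gamma\rho)_+}{\gamma^2}\Big]d\gamma .$$

For scalars $\rho=y\ge0$ and $\sigma=1$, the integral equals $y\ln y-y+1$. Together with Eq. (12), this yields

$$D(\pi+aK\|\pi)=\mathbb E\big[(1+aM)\log_2(1+aM)\big],\qquad |a|\le1 .$$

Averaging over $a=\pm s$ gives $I(X':B)=\mathbb E\,c(sM)$. Likewise, $I(X:B)=\mathbb E\,c(M)$. Since $c(sM)\le\phi(c(M))$, Jensen's inequality finishes the proof. ∎

For a unit vector $u\in\mathbb R^3$, put $Z_u=u\cdot\vec\sigma$ and define the phase-damping channel

$$\Psi_u(\rho)=\tfrac{1+\lambda}2\,\rho+\tfrac{1-\lambda}2\,Z_u\rho Z_u .$$

The next lemma is King's decomposition [11]. A short proof is included in the Appendix.

**Lemma 2.** *For every $r\in\mathbb R^3$, a Pauli channel with $\max_w|\lambda_w|=\lambda$ is a convex combination of channels $\mathcal U\circ\Psi_u$, where $\mathcal U$ is unitary and $u\perp r$.*

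We now prove Eq. (11) by induction on $n$. A unital qubit channel is a Pauli channel preceded and followed by unitaries, so we may take $\mathcal N$ to be Pauli.

Apply Lemma 2 to the first copy of $\mathcal N$, with $r$ the Bloch vector of the first qubit of $\rho$. The function $\Delta$ is convex and unitarily invariant. It therefore suffices to bound $\Delta((\Psi_u\otimes\Omega)\rho)$, where $\Omega=\mathcal N^{\otimes(n-1)}$ and $u\perp r$.

Let $\mathcal D$ completely dephase the first qubit in the eigenbasis of $Z_u$. Since $u\perp r$, both outcomes have probability $1/2$, and

$$\mathcal D\rho=\tfrac12\sum_\pm|\pm\rangle\langle\pm|\otimes\rho_\pm .$$

Write $\Delta(\rho)=a+x$, where

$$a=\Delta(\mathcal D\rho)=\tfrac12\sum_\pm\Delta(\rho_\pm),\qquad x=S(\mathcal D\rho)-S(\rho).$$

Here $x\in[0,1]$ is the Holevo information of the equiprobable pair $\{\rho,Z_u\rho Z_u\}$.

Split the output in the same way, as $\Delta((\Psi_u\otimes\Omega)\rho)=a'+x'$. The induction hypothesis and concavity give

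$$a'=\tfrac12\sum_\pm\Delta(\Omega\rho_\pm)\le(n-1)\,\phi\Big(\frac a{n-1}\Big).$$

For $n=1$ we have $a=a'=0$, and this term is absent.

The pair that defines $x'$ is obtained from the pair that defines $x$ in two steps. First we apply $\Omega$, which cannot increase Holevo information. Then we apply $\Psi_u$, which amounts to flipping the label with probability $(1-\lambda)/2$. Lemma 1 gives $x'\le\phi(x)$. By concavity, $a'+x'\le n\,\phi((a+x)/n)$. ∎

### E. Proofs of Propositions 1 and 2

Call a channel $\mathcal F$ on $n$ qubits *covariant* if each Pauli operator on its input induces a unitary conjugation on its output. Averaging over the Pauli group and using concavity of entropy shows that $I/2^n$ maximizes the output entropy. Consequently,

$$\chi(\mathcal F)=S\big(\mathcal F(I/2^n)\big)-\min_\rho S\big(\mathcal F(\rho)\big),\tag{13}$$

and the uniform ensemble on the Pauli orbit of a minimizer attains this value.

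Let $\mathcal F_t$ be the part of the network that follows the $t$-th round of noise, and put $\chi_t=\chi(\mathcal F_t)$. Then $\mathcal F_0=\mathcal E_T$, $\chi_T=n_T$, and $\chi_t\le n_t$.

*Proof of Proposition 1.* A *heralded Pauli channel* has the form

$$\mathcal H(\rho)=\sum_sp_s\,|s\rangle\langle s|\otimes\mathcal P_s(\rho),$$

where the $\mathcal P_s$ are multi-qubit Pauli channels. Call two channels equivalent if each is a post-processing of the other. Equivalence preserves $\chi$ and survives precomposition with any channel.

Every $\mathcal F_t$ is equivalent to a heralded Pauli channel. Indeed, the identity is one, and the property survives precomposition with each elementary operation:

- Pauli noise is absorbed into $\mathcal P_s$.
- A Clifford unitary moves through $\mathcal P_s$, turning it into another Pauli channel, and is undone at the output.
- Discarding a qubit is equivalent to completely depolarizing it.
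- After a Pauli error, an appended $|0\rangle$ is in a computational basis state. Its value joins the herald $s$.

For a heralded Pauli channel, Eq. (13) reads $\chi(\mathcal H)=\max_\rho\sum_sp_s\Delta(\mathcal P_s\rho)$. Pauli channels commute, so Proposition 3 and concavity give

$$\chi(\mathcal H\circ\mathcal N^{\otimes n})=\max_\rho\sum_sp_s\,\Delta(\mathcal N^{\otimes n}\mathcal P_s\rho)\le n\,\phi\big(\chi(\mathcal H)/n\big).$$

Precomposition with a layer cannot increase $\chi$. Hence

$$\chi_{t-1}\le n_t\,\phi(\chi_t/n_t).\tag{14}$$

The right side is nondecreasing in $n_t$, because $\phi$ is concave and $\phi(0)=0$. If $n_t\le n$ for all $t$, we may replace each $n_t$ by $n$ and iterate Eq. (10). This proves Eq. (7).

For Eq. (6), keep only the $j=2$ term in the nonnegative series for $\lambda^2c(m)-c(\lambda m)$:

$$\lambda^2c(m)-c(\lambda m)\ge\frac{\lambda^2(1-\lambda^2)m^4}{12\ln2}\ge\kappa\lambda^2c(m)^2,\qquad\kappa=\frac{1-\lambda^2}9 .$$

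Thus $\phi(x)\le\lambda^2x(1-\kappa x)$. We may assume $\chi_0>0$, in which case every $\chi_t$ is positive. Equation (14) then implies

$$\frac1{\chi_{t-1}}\ge\lambda^{-2}\Big(\frac1{\chi_t}+\frac\kappa{n_t}\Big).\tag{15}$$

Iteration gives $1/\chi_0\ge\kappa R_T$. ∎

*Proof of Proposition 2.* Precede each Haar-random gate by an independent uniform Pauli operator on its qubits. This does not change the distribution of the network. Condition on the Haar-random unitaries, and include in the output of $\mathcal F_t$ a classical record of the Paulis inserted after time $t$. The Holevo information with this record is the average Holevo information given the record. It therefore suffices to bound $\chi_0$.

Each $\mathcal F_t$ is covariant. An input Pauli moves through Clifford gates and Pauli noise, and its factors on discarded qubits drop out. At a Haar-random gate, its factor on that gate's qubits is absorbed into the inserted Pauli. The total effect is a permutation of the record and a Pauli operator on the output.

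Put $n=n_t$ and $\mathcal G=\mathcal F_t\circ(\mathcal N_x\circ\mathcal N_z)^{\otimes n}$. Conditioned on the Paulis inserted in layer $t$, the channel $\mathcal F_{t-1}$ is $\mathcal G$ preceded by another channel. Hence $\chi_{t-1}\le\chi(\mathcal G)$.

The channel $\mathcal G$ is also covariant. So $\chi(\mathcal G)=I(E:B)$, where $E$ is a uniform string of $2n$ bits labeling a Pauli applied to a fixed input, and $B$ is the output. Let $E'$ be $E$ plus the bit and phase flips. Then $E'$ is uniform and independent of the flips, $B$ depends only on $E'$, and $I(E':B)\le\chi_t$. The chain rule, data processing and Lemma 1 give

$$\begin{aligned}I(E:B)&=\sum_iI(E_i:BE_{<i})\le\sum_iI(E_i:BE'_{<i})\\&\le\sum_i\phi_\mu\big(I(E'_i:BE'_{<i})\big)\le2n\,\phi_\mu\Big(\frac{\chi_t}{2n}\Big).\end{aligned}$$

This is Eq. (14) with $\mu$ in place of $\lambda$ and $2n_t$ in place of $n_t$. The inequality $\phi_\mu(x)\le\mu^2x$ gives the first bound in Eq. (9), and Eq. (15) gives the second. ∎

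## IV. The noise threshold for decay of entanglement

The second obstruction does not depend on the widths.

**Proposition 4.** *Consider a network with one input qubit and arbitrary widths.*

*(a) For a Clifford network with Pauli noise, the Choi state of $\mathcal E_T$ is within trace distance $(1-\epsilon_{\rm stab})^T$ of a separable state.*

*(b) There is an absolute constant $\eta<1$ with the following property. If $\mathcal N$ is any qubit channel with zero quantum capacity and the layers are arbitrary channels, then the Choi state is within trace distance $\eta^T$ of a separable state.*

Part (b) allows full error correction inside the layers. It shows that correction can raise the tolerable noise at most from the stabilizer threshold to the quantum capacity threshold. Its proof uses the factorization law for concurrence [18]. Related results concern repeated use of a fixed channel [19] and the space overhead of accurate computation [20].

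*Proof of (a).* Call the reference qubit $A$. A pure stabilizer state of $A$ and the network is either a product across this cut or has the form $(I\otimes V)|\Phi\rangle$ for a stabilizer encoder $V$ [21]. Call states of the second kind *live*.

Discarding a qubit is the same as measuring it and forgetting the result. A layer therefore maps a live state to a mixture of live states and product states.

Now apply the noise to a live state. Up to the encoding unitary, the result is

$$\sum_sp_s\sum_Pp_{P|s}\,\Phi_P\otimes|s\rangle\langle s|,$$

where $s$ is the syndrome and the $\Phi_P$ are the four Bell states. Let $f_s=\max_Pp_{P|s}$, attained at $P_*$. If $f_s\le1/2$, the conditional Bell-diagonal state is separable. Otherwise it equals

$$(2f_s-1)\Phi_{P_*}+\sum_{P\ne P_*}p_{P|s}(\Phi_P+\Phi_{P_*}),$$

and each term in the sum is separable.

The live weight after the noise is thus at most $\sum_sp_s(2f_s-1)_+\le\sum_sp_sf_s\le1-\epsilon_{\rm stab}$. Separable states remain separable, so the claim follows by induction. ∎

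*Proof of (b).* For a pure state of $A$ and the network, the concurrence is $C=2\sqrt{\det\rho_A}$. For a mixed state, $C$ is the minimum average over pure-state decompositions. We show that each step $\mathcal M=\mathcal N^{\otimes n_t}\circ\mathcal L_t$ multiplies $C$ by at most $\eta$. By convexity, it suffices to treat pure inputs.

A pure input has the form $(G\otimes V)|\Phi\rangle$, where $G$ is a $2\times2$ matrix and $V$ is an isometry. Its concurrence is $|\det G|$. Let $J$ be the Choi state of $\mathcal M(V\cdot V^\dagger)$. Applying $G$ to a decomposition of $J$ shows that the output has concurrence at most $|\det G|\,C(J)$.

Purify $J$ with a system $E$. The channel $\mathcal M$ has zero quantum capacity, and coherent information is a lower bound on quantum capacity [22]. Hence $S(A|E)\le0$. In the state $I/2\otimes J_E$, this conditional entropy equals one. By the Alicki–Fannes inequality [23], conditional entropy is uniformly continuous in trace norm, independently of the dimension of $E$. Therefore

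$$\|J_{AE}-I/2\otimes J_E\|_1\ge3\delta_0$$

for an absolute constant $\delta_0\in(0,1)$.

The difference equals $\frac12\sum_w\sigma_w\otimes K_w$, where $K_w={\rm Tr}_A(\sigma_wJ_{AE})$. So $\|K_w\|_1\ge\delta_0$ for some $w$. Measuring $E$ in an eigenbasis of this $K_w$ decomposes $J$ into pure states whose Bloch vectors $m$ on $A$ satisfy $\mathbb E|m|\ge\delta_0$. It follows that

$$C(J)\le\mathbb E\sqrt{1-|m|^2}\le\sqrt{1-\delta_0^2}=:\eta .$$

After $T$ steps, $C\le\eta^T$. Finally, a pure state with smaller Schmidt probability $x$ is within trace distance $\sqrt x\le2\sqrt{x(1-x)}=C$ of a product state. Averaging over an optimal decomposition completes the proof. ∎

## V. Recursive Decoding with Stored Syndromes

We now show that there is no further obstruction. In the next statement, $T$ may be infinite.

**Proposition 5.** *Let $\mathcal N$ be a Pauli channel with $0<\lambda<1$, and let $\epsilon>0$. There are constants $\theta>0$ and $b$, depending only on $\mathcal N$ and $\epsilon$, such that the following hold whenever $kR_T\le\theta$.*

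*(a) Some Clifford network with gate size $b$ and widths at most $n_t$ stores $k$ bits, each with error probability at most $\epsilon$, at every depth up to $T$.*

*(b) If $\mathcal N$ is correctable, some such network stores $k$ qubits with error $\epsilon$ at every depth up to $T$.*

*(c) There are absolute constants $p_0,C_0>0$ such that, if $p=1-p_I\le p_0$ and $\lambda\le1-p$, then (b) holds with $b=2$ and $\epsilon=C_0\sqrt p$.*

Part (c) covers weak depolarizing noise, and weak independent bit and phase flips of equal probability. In these cases the optimal growth rate is attained with two-qubit gates and noise after every gate layer.

We make two reductions. If $T$ is finite, we extend the widths so that $R_\infty\le2R_T$. It therefore suffices to treat $T=\infty$, and we write $R=R_\infty$. We may also assume $\lambda_z=\lambda$, by absorbing single-qubit Clifford gates into the layers and the decoder.

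### A. Storing a Classical Record

We use the second-moment argument for majority voting [3].

**Lemma 3.** *Let $B$ be a power of two with $B\lambda^2\ge3/2$. Let $a_1,a_2,\dots>0$ satisfy $r:=\sum_j\lambda^{-2j}/a_j\le1$. There is a tree of copying gates of size at most $B$, with at most $a_j$ qubits at level $j$, in which the majority at any level recovers the root bit except with probability*

$$\delta\le\frac{2(1-\lambda^2)}{B\lambda^2-1}+6r .\tag{16}$$

*Ties are counted as errors.*

*Proof.* The hypothesis gives $a_i\ge1$ and $a_i\to\infty$. Let $m_j$ be the largest power of two not exceeding

$$\min\Big\{B^j,\ \min_{i\ge1}a_iB^{\max(j-i,0)}\Big\}.$$

Then $m_0=1$ and $m_j\le a_j$, and $m_j/m_{j-1}$ is an integer between $1$ and $B$. Using CNOT gates, expand each qubit at level $j-1$ into $m_j/m_{j-1}$ copies.

Represent the bits by signs $\xi_v$, and put $Y_j=(m_j\lambda^j)^{-1}\sum_v\xi_v$, with the sum over level $j$. Given level $j-1$, the signs at level $j$ are independent. Each has mean $\lambda$ times its parent and variance $1-\lambda^2$. Thus $Y_j$ is a martingale starting at the root sign, and its $j$-th increment has variance $(1-\lambda^2)\lambda^{-2j}/m_j$. Chebyshev's inequality gives $\delta\le(1-\lambda^2)\sum_j\lambda^{-2j}/m_j$.

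Bounding the reciprocal of a minimum by the sum of the reciprocals, we find

$$\sum_{j\ge1}\frac{\lambda^{-2j}}{m_j}\le\frac2{B\lambda^2-1}+2r\Big(\frac1{1-\lambda^2}+\frac1{B\lambda^2-1}\Big).$$

Since $B\lambda^2-1\ge1/2$, Eq. (16) follows. ∎

Proposition 5(a) follows by using $k$ such trees with $a_j=n_j/k$, a large $B$, and a small $\theta$.

### B. The Network and Its Decoder

Each of the $k$ input qubits is treated separately. Fix an inner stabilizer code with a Clifford encoder $U$ on $b_0$ qubits.

In a *round*, a data qubit is encoded by $U$ with fresh ancillas, exposed to noise, and then acted on by $U^\dagger$. For a given pattern of Pauli errors, the data qubit emerges with a logical Pauli error, and the other $b_0-1$ qubits hold the syndrome in the computational basis. Each syndrome qubit becomes the root of a tree from Lemma 3, which we call a *record*. The data qubit enters the next round uncorrected.

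An *edge* consists of $L$ consecutive rounds, followed by encoding the data qubit in the five-qubit code, which corrects any one-qubit error [15]. Each of the five outputs starts a new edge. The edges form a 5-ary tree. We will choose $L$ so that its rounds last at least $\tau$ time steps, where

$$5^{1/\tau}\le1/\lambda .\tag{17}$$

**Decoding.** The decoder can simulate further steps of the noisy network. We may therefore assume that the deepest edges have just completed their last round.

The decoder reads every record by majority vote and guesses the logical error of each round from its syndrome. It then works toward the root, like the recursive decoder of [1]. To decode an edge, it decodes the five child edges, decodes the five-qubit code, and undoes the guessed errors of the edge's own rounds. For a deepest edge, only the last step is needed.

Call an edge *bad* if any of the following occurs:

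- The guess from the true syndrome is wrong in one of its rounds.
- One of its records is misread.
- A fault occurs during its final five-qubit encoding.

This event depends only on the noise in that edge and its records, so different edges are bad independently. Suppose each is bad with probability at most $q\le1/40$.

Say that an edge *fails* if it is bad or at least two of its children fail. For every error pattern, the decoder returns the qubit that entered an edge up to a Pauli operator. By induction, that operator is trivial when the edge does not fail. The failure probability $f_j$ at height $j$ satisfies

$$f_0\le q,\qquad f_{j+1}\le q+10f_j^2 .\tag{18}$$

Hence $f_j\le2q$ for all $j$, and the network stores each qubit with error $2q$.

**Widths.** By Eq. (17), there are at most $k\lambda^{-t}$ data qubits at time $t$. Since $\lambda^{-2t}\le Rn_t$, their code blocks occupy at most $kb_0Rn_t$ qubits. This is at most $n_t/2$ when $kR$ is small.

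At most $kb_0\lambda^{-s}$ records have their first level at time $s$. At time $t\ge s$, we allow each of them

$$a_{t-s+1}=\frac{(1-\lambda)\lambda^{2s}\,n_t}{2kb_0}$$

qubits. Together, all records then occupy at most $\frac{n_t}2(1-\lambda)\sum_{s\ge1}\lambda^s\le n_t/2$ qubits. For each record, the parameter of Lemma 3 satisfies

$$r=\sum_{t\ge s}\frac{\lambda^{-2(t-s+1)}}{a_{t-s+1}}\le\frac{2b_0}{(1-\lambda)\lambda^2}\,kR .\tag{19}$$

Thus the total width is at most $n_t$, and a small enough $\theta$ makes $r$ as small as we wish for all records at once.

### C. Choice of Parameters (Proof of Proposition 5(b) and (c))

For (b), put $q=\min\{\epsilon/2,1/40\}$. Each round contains one step of noise. All operations on a code block between two noise steps are merged into one gate. This gate applies $U^\dagger$, makes the first copies of the syndrome, applies the five-qubit encoder when it is due, and encodes again. Its size is at most $b=(B+5)b_0$.

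We choose the parameters in the following order.

1. Choose $L$ so that Eq. (17) holds with $\tau=L$.
2. Choose an inner code with failure probability at most $q/(2L)$. Such a code exists because $\mathcal N$ is correctable.
3. Choose $B$ large and $\theta$ small, so that Eqs. (16) and (19) give $\delta\le q/(2Lb_0)$.

By a union bound, each edge is bad with probability at most $q$. This proves (b).

For (c), the inner code is also the five-qubit code. Its encoder and the inverse each take a fixed number $d$ of layers of one- and two-qubit gates, with noise after every layer. In each round, the encoded block idles for $\ell=\lceil p^{-1/2}\rceil$ steps.

The guess in a round can be wrong only if a fault occurs during encoding or its inverse, or if two qubits suffer errors while idle. This has probability at most $10dp+10(\ell p)^2=O(p)$.

For the records, take $B=2$ and choose $\theta$ so that $r\le p$. Since $\lambda\ge1-2p$, Lemma 3 applies for small $p$ and gives $\delta=O(p)$.

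Finally, take $L=\lceil2p^{-1/2}\rceil$. The rounds of an edge last at least $\tau=2/p$ steps, and

$$5^{p/2}\le e^p\le\frac1{1-p}\le\frac1\lambda,$$

so Eq. (17) holds. An edge is bad with probability $O(Lp)+5dp=O(\sqrt p)$, with absolute constants. This is below $1/40$ for small $p$, which proves (c). ∎

## VI. Exact thresholds

### A. Proof of Theorem 1

Multiplying all widths by a constant divides the resistance by that constant. If $R_\infty<\infty$, we can therefore meet the hypothesis of Proposition 5 with widths $O(n_t)$. Take $\epsilon<1/2$. A decoded bit with error below $1/2$ certifies classical transmission. A decoded Bell fidelity above $1/2$ certifies entanglement, since separable states cannot exceed $1/2$. This proves sufficiency in (a) and (b).

If $R_\infty=\infty$, every network with widths $O(n_t)$ has infinite resistance. By Eqs. (6) and (8), the outputs of any two inputs become indistinguishable. In particular, $\|\mathcal E_T(\sigma_w)\|_1\to0$ for $w=x,y,z$, so the Choi state approaches a product state. If $\mathcal N$ is not correctable, Proposition 4(a) excludes the transmission of entanglement. This proves necessity.

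For (c), a network that stores $k$ qubits with error $\epsilon$ transmits $k$ independent uniform bits, each with error probability at most $\epsilon$. Fano's inequality and Eq. (7) give

$$k\,(1-h(\epsilon))\le n\lambda^{2T}.$$

Conversely, constant width $n$ gives $R_T\le\lambda^{-2T}/((1-\lambda^2)n)$. Proposition 5(b) then applies whenever

$$k\le\theta\,(1-\lambda^2)\,n\lambda^{2T}.$$

Taking logarithms of the two conditions gives Eq. (4). ∎

### B. Examples

For widths $O(g^t)$, the resistance condition becomes $g\lambda^2>1$.

**Independent bit and phase flips.** Let both flips have probability $p\in(0,1/2)$, so that $\lambda=1-2p$. The hashing bound makes the channel correctable for $p\le0.11$. For $1<g\le1.64$, the right side of Eq. (1) is below $0.11$. Entanglement can therefore be transmitted if and only if

$$p<\frac12\Big(1-\frac1{\sqrt g}\Big).$$

This is also the threshold for classical information. By Proposition 2, arbitrary ancilla states do not raise it, and neither do Haar-random gates on average.

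**Depolarizing noise.** Let the total error probability be $p\in(0,3/4)$, so that $\lambda=1-4p/3$. The channel is correctable for $p\le0.189$. For $1<g\le1.78$, Clifford networks can transmit entanglement if and only if

$$p<\frac34\Big(1-\frac1{\sqrt g}\Big).$$

The criterion also resolves growth at the critical rate. For correctable noise, widths $O(t^\alpha\lambda^{-2t})$ suffice exactly when $\alpha>1$.

## VII. Future Directions

Theorem 1 optimizes over networks. It does not give the threshold of a prescribed tree, such as the Bell tree. It also leaves open the numerical value of the stabilizer threshold, which becomes the limiting factor when the network grows quickly.

For depolarizing noise, Proposition 2 forces a growth rate of only $\lambda^{-1}$ when non-stabilizer ancillas are allowed. We do not know whether such ancillas can beat $\lambda^{-2}$. Finally, Eq. (7) gives the exact classical capacity of the best Clifford network of fixed width, while we determine the number of storable qubits only up to a constant factor. Finding that constant would require the optimal tradeoff between the rate of a quantum code and the cost of storing its syndromes.

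## Appendix: Proof of Lemma 2

For a unit vector $q\in\mathbb R^4$, let $U_q=q_0I+i(q_1X+q_2Y+q_3Z)$. The channel $\rho\mapsto U_q\rho U_q^\dagger$ depends linearly on the matrix $qq^{\rm T}$. Under this correspondence, the Pauli channel is represented by $M={\rm diag}(p_I,p_X,p_Y,p_Z)$.

Put $s=(1+\lambda)/2$. The channel $\Psi_u$ followed by $U_q$ is represented by

$$s\,qq^{\rm T}+(1-s)\,q'q'^{\rm T},\qquad\text{where }U_{q'}=iU_qZ_u .$$

Fix a plane perpendicular to $r$. Left multiplication by $U_q$ is an isometry of $\mathbb R^4$. As $u$ runs over the unit circle of the plane, $q'$ therefore runs over the unit circle of a two-dimensional subspace of $q^\perp$. Let $\mathcal K$ be the compact set of matrices obtained from all such $q$ and $u$.

By the separation theorem, $M$ lies in the convex hull of $\mathcal K$ if, for every real symmetric $A$, some $K\in\mathcal K$ satisfies ${\rm Tr}(AK)\ge{\rm Tr}(AM)$.

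Let $A$ have eigenvalues $a_1\ge a_2\ge a_3\ge a_4$, and take $q$ to be its first eigenvector. Inside the three-dimensional space $q^\perp$, the subspace available to $q'$ meets the span of the second and third eigenvectors nontrivially. Choosing $q'$ in this intersection gives

$${\rm Tr}(AK)\ge sa_1+(1-s)a_3 .$$

Any two Pauli probabilities sum to $(1\pm\lambda_w)/2\le s$ for some $w$. Order the probabilities as $p_1\ge p_2\ge p_3\ge p_4$. The trace inequality for symmetric matrices then gives

$${\rm Tr}(AM)\le\sum_ja_jp_j\le(p_1+p_2)a_1+(p_3+p_4)a_3\le sa_1+(1-s)a_3 .\qquad∎$$
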